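# Tight Thresholds for a Feedback Loop in Link Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender that is retrained on its own output can amplify exposure bias. Gupta et al. (2021) model this with $n$ users and $C$ categories whose link rates are $q_1<\dots<q_C$. They state that all pairwise shares move toward the higher rate, with high probability, once $C^3=o(n)$. We determine how many users their loop needs. First, for every instance with large $C$, their event requires $n=\Omega(C^3\log C)$, and an example attains this order. Thus their condition cannot be relaxed and must in fact be strengthened. Next, we show that the long-run outcome is governed by $H=\sum_{v<C}1/(q_C-q_v)$. From a uniform start, and provided that $nq_1\to\infty$, the top category takes over with high probability if and only if $n/H\to\infty$. The same condition decides whether the infinite-population trajectory is accurate uniformly in time. Finally, if also $n(q_C-q_{C-1})$, $H(q_C-q_{C-1})$ and $Hq_C/C$ diverge, the takeover probability is $1-e^{-2n/H}+o(1)$. This is Haldane's formula with the harmonic mean of the gaps as the selective advantage.

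## 1 Introduction

Link recommender systems (RSs) help to create the data on which they are later trained. A paper from a poorly exposed field of study collects few citations, is then recommended less often, and collects fewer still. Over many rounds, a small difference in exposure can decide which fields are shown at all.

Gupta et al. (2021) formalize this effect. In each round, $n$ users receive one recommendation apiece from one of $C$ categories. A recommendation from category $v$ becomes a link with probability $q_v$, the product of a propensity and a link probability. The next round's recommendations are drawn in proportion to the new links. Their Corollary 5.1 states that, if $C^3=o(n)$, then with high probability a round shifts every pair of categories toward the larger $q_v$. Their Theorem 5.2 shows that, for a fixed instance and time $t$, the shares become proportional to $q_v^t$ as $n\to\infty$.

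Categories can be subfields, venues or authors, so $C$ may be large. We ask how far these results extend when $C$ and $t$ are unrestricted. The following example previews the answers.

**Example 1 (Evenly Spaced Rates).** Let $q_v=\frac12+\frac{v}{2C}$, and start from equal shares. For all pairs to move in the predicted direction in one round, order $C^3\log C$ users are necessary and sufficient. However, the top category eventually takes over with high probability as soon as $n\gg C\log C$. If $n\sim\lambda C\log C$, it does so with probability tending to $1-e^{-\lambda}$.

After recalling the model (Section 3), we prove that the first requirement applies to all rates and shares (Section 4). We then bound the probability that the top category fails to take over from a uniform start (Section 5). The upper and lower bounds hold for every instance and depend only on $n/H$, where $H$ is the sum of the inverse gaps to the top rate. Under three growth conditions, we find the exact constant in the exponent. Lastly, we show that $n/H$ also controls the error of the infinite-population trajectory uniformly in time (Section 6).

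## 2 Related Work

Feedback in RSs has been studied through simulations (Chaney et al., 2018) and dynamical models (Jiang et al., 2019). We analyze the loop of Gupta et al. (2021), which is a Wright–Fisher chain with selection and a random population size. Riis (2026) uses the Wright–Fisher connection for retrained text models. Celis et al. (2017) prove regret bounds for a related sample-and-adopt process with exploration.

For two types, Haldane (1927) and Kimura (1962) give the classical approximations to the takeover probability. Moran (1960) and Chumley et al. (2016) give rigorous exponential bounds, and we borrow the general idea of bounding this probability with sub- and supermartingales. Uecker and Hermisson (2011) treat a time-varying advantage by a branching approximation, which is close to our heuristic in Section 5.

For many types, Overall and Waxman (2024) and Braga et al. (2026) derive expansions under weak selection. Yuzbashyan et al. (2026) give a recursive series formula. Goldberg et al. (2023) bound multi-type Moran probabilities by giving all competitors the largest or the smallest competing fitness. Closest to our question, Su et al. (2018) analyze a continuous-time learning process by comparing the best option with the second best. In our notation, their guarantee needs $n\gg C^2$ for the rates in Example 1. In contrast, our bounds use every gap and match in the exponent up to universal constants. The quantity $H$ is familiar from bandit regret bounds (Auer et al., 2002), but we know of no earlier theorem identifying it as a takeover threshold.

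## 3 The Feedback Loop

**Notation.** There are $C\ge2$ categories with rates $0<q_1<\dots<q_C\le1$. We write
$$\delta=q_C-q_{C-1},\qquad H=\sum_{v<C}\frac1{q_C-q_v}.$$
Note that $H\ge1/\delta$ and $H\ge C/(2q_C)$. For a vector $x$ and a set $B$, let $x(B)=\sum_{v\in B}x_v$. The letters $c$ and $K$ denote positive universal constants that may differ between statements. Limits are taken along arbitrary sequences of instances $(n,C,q)$.

**Training Process.** Let $\widehat e^{(0)}$ be uniform on $[C]$. In round $t\ge0$, the recommendation shares, link counts and updated estimates are
$$\kappa^{(t)}\sim\tfrac1n\mathrm{Multinomial}(n,\widehat e^{(t)}),\qquad n_v^{(t)}\sim\mathrm{Binomial}(n\kappa^{(t)}_v,q_v),\qquad \widehat e_v^{(t+1)}=\frac{n_v^{(t)}}{S^{(t)}}.$$
The binomials are conditionally independent, and $S^{(t)}=\sum_vn_v^{(t)}$. Equivalently, given $\widehat e^{(t)}=x$, a round consists of $n$ independent trials. Each trial yields a link to $v$ with probability $x_vq_v$, and no link with the remaining probability.

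Gupta et al. do not specify the update after an *empty* round, one with $S^{(t)}=0$. We leave $\widehat e$ unchanged in that case. Almost surely, a single category $V$ eventually receives all recommendations. We call it the *winner*.

**Definition 1 (Lock-In).** For $1\le j<C$, call the top $j$ categories *leaders* and the others *rivals*. The event $\mathcal L_j$ occurs if, for some $t$, no rival receives a link in round $t$ and the leaders receive at least one link in each of rounds $0,\dots,t$.

**Lemma 3.1.** *We have $0\le\mathbf P(V>C-j)-\mathbf P(\mathcal L_j)\le\min\{1/(nq_1),\,e^{-nq_1/C}\}$.*

The event $\mathcal L_j$ does not depend on how empty rounds are treated. By Lemma 3.1 (proved in Appendix B), it describes the winner whenever $nq_1\to\infty$.

## 4 Amplification in a Single Round

Let $\kappa_{vw}=\kappa_v/(\kappa_v+\kappa_w)$. Following Gupta et al., let $A^{(t)}$ be the event that $\kappa^{(t+1)}_{vw}>\kappa^{(t)}_{vw}$ for all $v>w$. It includes the requirement that round $t$ is nonempty and these ratios are defined. The proof for this section is in Appendix A.

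**Theorem 4.1 (Single-Round Threshold).**

1. *If $C\ge K$ and $n\le cC^3\log C$, then $\mathbf P(A^{(t)}\mid\kappa^{(t)})\le\exp(-C^{1/3})$ for all rates $q$ and all shares $\kappa^{(t)}$.*
2. *For the rates in Example 1 and uniform $\kappa^{(t)}$, we have $\mathbf P(A^{(t)}\mid\kappa^{(t)})\ge1-4C\exp(-n/(4800C^3))$.*

For instance, $n=\lceil C^3\sqrt{\log C}\rceil$ satisfies $C^3=o(n)$, yet the probability tends to zero for every choice of rates and shares. Thus Corollary 5.1 of Gupta et al. does not hold as stated for growing $C$. It is deduced from a bound whose constants depend on $q$ and $\kappa^{(t)}$, and these cannot be kept fixed as $C$ grows.

## 5 Amplification in the Long Run

The event $A^{(t)}$ fails if even one pair of nearly identical categories moves the wrong way. Lock-in tolerates such errors and can occur with far fewer users. The proofs for this section are in Appendix B.

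**Theorem 5.1 (Lock-In Threshold).** *For all $n$, $C$ and $q$,*
$$c\,e^{-2n/H}\le1-\mathbf P(\mathcal L_1)\le K\,e^{-cn/H}.$$
*Consequently, $n/H\to\infty$ implies $\mathbf P(V=C)\to1$. If $nq_1\to\infty$, the converse also holds.*

If the top rate exceeds all others by a constant, then $H=\Theta(C)$, and the threshold is linear in $C$. In Example 1, $H\sim2C\log C$.

A heuristic explains the role of $H$. On the infinite-population trajectory, the top category has share $1/Z_t$, where $Z_t=\sum_v(q_v/q_C)^t$. Sampling in round $t$ adds a relative variance of about $(Z_t-1)/(nq_C)$ to this share. These contributions sum to $H/n$.

The proof does not rely on that trajectory. It follows the statistic
$$\widehat e_C\Big/\sum_{v<C}\frac{\widehat e_v}{q_C-q_v},$$
whose weights make the drift proportional to the variance, to leading order, regardless of which rivals remain. This also gives the exact exponent.

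**Theorem 5.2 (Harmonic-Mean Formula).** *Suppose that $n\delta\to\infty$, $H\delta\to\infty$ and $Hq_C/C\to\infty$. Then*
$$1-\mathbf P(\mathcal L_1)=\exp\Big(-(2+o(1))\frac nH\Big).$$
*If also $nq_1\to\infty$, then $\mathbf P(V=C)=1-e^{-2n/H}+o(1)$.*

The three conditions say that the top two rates differ by much more than $1/n$, that no single rival dominates $H$, and that the harmonic mean of the gaps is small relative to $q_C$. The ratio $n/H$ may tend to zero, converge or diverge.

In Haldane's approximation, $m$ copies of a type with a small advantage $s$ are all lost with probability $e^{-2ms}$. Theorem 5.2 has this form with $m=n/C$ and with $s$ equal to the harmonic mean $(C-1)/H$ of the gaps. In Example 1, using the average gap would predict a threshold of order $C$, and using the smallest gap would predict $C^2$. Both predictions are wrong.

Our bounds also identify the winner at the threshold.

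**Corollary 5.1 (Rank of the Winner).** *In Example 1, let $C\to\infty$ and $n/(C\log C)\to\lambda\in(0,\infty)$. For each fixed $j\ge1$,*
$$\mathbf P(V=C-j+1)\to(1-e^{-\lambda})e^{-\lambda(j-1)}.$$

## 6 Accuracy of the Infinite-Population Trajectory

Let $\bar\kappa_v^{(t)}=q_v^t/\sum_wq_w^t$ be the trajectory given by Theorem 5.2 of Gupta et al. We measure its worst error by
$$\mathrm{Err}=\sup_{t\ge0}\ \max_{B\subseteq[C]}\ \mathbf E\big|\kappa^{(t)}(B)-\bar\kappa^{(t)}(B)\big|.$$

**Theorem 6.1 (Time-Uniform Approximation).** *For all $n$, $C$ and $q$,*
$$\mathbf P(V\ne C)\le\mathrm{Err}\le K\sqrt{H/n}.$$
*If $nq_1\to\infty$, then $\mathrm{Err}\to0$ if and only if $n/H\to\infty$.*

Thus neither $t$ nor $C$ has to be fixed (see Appendix C for the proof).

## 7 Conclusion

We determined how far the feedback-loop guarantees of Gupta et al. can be extended. Their single-round event needs order $C^3\log C$ users even on the most favorable instance. From a uniform start and with $nq_1\to\infty$, takeover by the top category and time-uniform accuracy both occur exactly when $n\gg H$. These results concern retraining on the latest round alone. The corresponding thresholds for RSs that retain older data or add exploration are natural next questions.

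## A Amplification in a Single Round

Let $\bar\Phi$ denote the standard normal upper tail.

**Lemma A.1.** *Let $Y$ be Poisson, or $\mathrm{Binomial}(k,p)$ with $p\le1/4$, and let $\mathbf EY>0$. Then $\mathbf P(Y\le\mathbf EY)\ge c_0$ for a universal $c_0>0$. For every integer $i\ge\mathbf EY$, with $i\le k$ in the binomial case,*
$$\mathbf P(Y\ge i)\ge\bar\Phi\big((i-\mathbf EY)/\sqrt{\mathrm{Var}\,Y}\big).$$

*Proof.* The first claim follows from the Berry–Esseen theorem if $\mathbf EY$ exceeds a large constant, and from $\mathbf P(Y=0)\ge e^{-2\mathbf EY}$ otherwise. The second is the inequality of Slud (1977) and its Poisson limit. ∎

**Proof of Theorem 4.1**

*Part 1.* Throughout, $c$ is sufficiently small and $C$ is sufficiently large. Write $k_v=n\kappa_v^{(t)}$, $m_v=n\kappa_v^{(t+1)}$, $n_v=n_v^{(t)}$ and $\widehat e=\widehat e^{(t+1)}$. If some $k_v=0$, then $A^{(t)}$ is impossible, so assume that all $k_v\ge1$. The event requires $m_v/k_v$ to be strictly increasing in $v$. Put $\rho_v=n_v/k_v$. The event fails if $\rho_v=0$ for some $v\ge2$.

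Call a pair $v<w$ *fragile* if $\rho_v>0$ and
$$\sqrt{n\widehat e_v}\,(\rho_w/\rho_v-1)\le\tfrac12\sqrt{\log C}.$$

First, we show that many fragile pairs make $A^{(t)}$ unlikely. Condition on link counts for which $\rho_v>0$ for all $v\ge2$ and there are at least $C^{2/3}$ disjoint fragile pairs. Replace the $m_v$ by independent Poisson variables with means $\lambda_v=n\widehat e_v$. Conditioning on their sum being $n$ recovers the multinomial law, and this condition has probability at least $1/(e\sqrt n)$.

Note that $\lambda_v/k_v$ is proportional to $\rho_v$, and that $\lambda_v\ge1$ when $\rho_v>0$. For a fragile pair, the events $m_w\le\lambda_w$ and $m_v\ge\lambda_v\rho_w/\rho_v$ together violate the required order. By Lemma A.1, their joint probability is at least
$$c_0\bar\Phi\big(\tfrac12\sqrt{\log C}+1\big)\ge C^{-1/4}.$$
The conditional probability of $A^{(t)}$ is therefore at most
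$$e\sqrt n\,(1-C^{-1/4})^{C^{2/3}}\le e\sqrt n\exp(-C^{5/12}).\tag{1}$$

Next, we find the fragile pairs.

*Case 1: at least $C/2$ rates exceed $1/4$.* Since $\rho_v\le1$, each such category has $\mathbf P(\rho_v\ge1/8)\ge1/7$. By independence, with probability $1-e^{-\Omega(C)}$ at least $C/16$ categories have $\rho_v\ge1/8$. Sort these by $\rho_v$ and pair neighbors, obtaining at least $C/33$ disjoint pairs.

The within-pair differences in $\rho$ sum to at most one, as do the $\widehat e$-masses of the pairs. Hence at least $C/33-C/50\ge C/100$ pairs have both quantities at most $100/C$. For these pairs,
$$\sqrt{n\widehat e_v}\,(\rho_w/\rho_v-1)\le8000\sqrt{n/C^3},$$
so they are fragile.

*Case 2: $q_v\le1/4$ for all $v\le C/2$.* At least $C/5$ of the pairs $(2,3),(4,5),\dots$ lie in this range. By the same counting argument, at least $C/10$ of these pairs $(v,v+1)$ satisfy $\sqrt{q_{v+1}}-\sqrt{q_v}\le20/C$ and $k_v\le20n/C$. For such a pair,
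$$d:=\sqrt{k_v}\,(\sqrt{q_{v+1}}-\sqrt{q_v})\le\tfrac1{10}\sqrt{\log C}.$$

We claim that $F_v=\{\rho_v=0\text{ or }\rho_{v+1}\le\rho_v\}$ has probability at least $C^{-1/4}$. If $k_vq_v\le\frac18\log C$, this follows from $\mathbf P(n_v=0)\ge e^{-2k_vq_v}$. Otherwise $\sqrt{k_vq_v}\ge\max(d,1)$, so
$$\lceil k_vq_{v+1}\rceil-k_vq_v\le2d\sqrt{k_vq_v}+d^2+1\le(3d+1)\sqrt{k_vq_v}.$$
Lemma A.1 then gives
$$\mathbf P(\rho_{v+1}\le q_{v+1}\le\rho_v)\ge c_0\bar\Phi(4d+2)\ge C^{-1/4}.$$

The events $F_v$ are independent, so at least $C^{2/3}$ of them occur with probability $1-e^{-\Omega(C^{3/4})}$. Then either $\rho_v=0$ for some $v\ge2$, or there are $C^{2/3}$ disjoint fragile pairs.

In both cases, adding the exceptional probability to Eq. 1 gives at most $\exp(-C^{1/3})$.

*Part 2.* Let $\epsilon=1/(20C)$. Each $n_v$ has mean at least $n/(2C)$. If all $n_v$ are within a factor $1\pm\epsilon$ of their means, then each $m_v$ has conditional mean $n\widehat e_v\ge n_v\ge n/(4C)$. By the Chernoff bound, all $2C$ variables are within this factor of their respective means, except with probability at most $4C\exp(-\epsilon^2n/(12C))$. In that case,
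$$\frac{m_{v+1}}{m_v}\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\frac{q_{v+1}}{q_v}\ge(1-4\epsilon)(1+10\epsilon)>1.\qquad∎$$

## B Amplification in the Long Run

**Proof of Lemma 3.1**

Clearly $\mathcal L_j$ implies $V>C-j$. Consider the first round in which at most one category receives links. If that round is nonempty, then $V>C-j$ also implies $\mathcal L_j$.

From a state $x$ with $\bar q=\sum_vx_vq_v<1$, the ratio of the probability that exactly one category receives links to the probability of an empty round is
$$\sum_v\Big[\Big(1+\frac{x_vq_v}{1-\bar q}\Big)^n-1\Big]\ge\sum_v(e^{nx_vq_1}-1)\ge\max\{nq_1,\ e^{nq_1/C}-1\}.$$
Here we used $1+y/(1-\bar q)\ge1/(1-y)\ge e^y$ for $0\le y\le\bar q$. If $\bar q=1$, the round cannot be empty. This bounds the probability that the round in question is empty by the stated quantity. ∎

We now prove two one-step inequalities. In both, $(\xi_i,\zeta_i)_{i\le n}$ are i.i.d. pairs with $\xi_i\in\{0,1\}$, $\zeta_i\ge0$ and $\xi_i\zeta_i=0$. We write
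$$X=\sum_i\xi_i,\quad D=\sum_i\zeta_i,\quad p=\mathbf E\xi_1\in(0,1),\quad\mu=np,\quad\nu=\mathbf ED.$$
In our applications, $X$ counts links to leaders and $D$ is a weighted count of links to rivals.

**Lemma B.1.** *Suppose that $\zeta_i\le\eta\le1/10$ and $p\le1/2$. Let $k\ge1$ be an integer, and let $T\ge4k$ satisfy*
$$T-\nu\ge\frac{k+1}2+8\eta k+\frac{k^2}{2T}.$$
*Then, with the convention $0/0=1$,*
$$\mathbf E\Big(\frac D{X+D}\Big)^k\le\Big(1+\frac\mu T\Big)^{-k}.$$

*Proof.* Set $z=T-\frac{k+1}2-\frac{k^2}{2T}-6\eta k$. Then $z\ge T/2\ge2k$ and $z\ge\nu+2\eta k$.

*Step 1: averaging over $D$.* The function $\log(D/(X+D))$ is concave in $\log D$. Its tangent at $D=z$, together with $\log y\le y-1$, gives
$$\Big(\frac D{X+D}\Big)^k\le\Big(1+\frac Xz\Big)^{-k}e^{s(X)(D-z)},\qquad s(X)=\frac{kX}{z(z+X)}\le\frac kz.$$
This also holds when $X=0$ or $D=0$.

Given $X$, the variable $D$ is a sum of $n-X$ independent terms in $[0,\eta]$, each with mean $b=\nu/(n-\mu)\le\eta$. Its conditional mean is $\nu_X=\nu+b(\mu-X)$. Since $b\mu=\nu p/(1-p)\le z$, we have $\nu_X\le2z$. Write $s=s(X)$ and $u=b\,s(\mu)$. Using $e^y\le1+y+y^2$ on $[0,1]$,
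$$\mathbf E[e^{s(D-z)}\mid X]\le e^{s(\nu_X-z+\eta s\nu_X)}\le e^{sb(\mu-X)}\le e^{u(\mu-X)}.$$
The last step holds because $s(\cdot)$ is increasing. From $b\le\eta$ and $b\mu\le z$, we also get
$$u\le\frac{\eta k}z\le1,\qquad\mu u^2\le\frac{\eta k^2\mu}{z(z+\mu)}.\tag{2}$$

*Step 2: a binomial inequality.* Put $z_1=z+\frac{k+1}2+\frac{k^2}{4z}$ and $\alpha=z_1-k>0$. We claim that every binomial variable $Y$ with mean $\mu'$ satisfies
$$\mathbf E(1+Y/z)^{-k}\le(1+\mu'/z_1)^{-k}.\tag{3}$$

The numbers $\alpha,\dots,\alpha+k-1$ are symmetric about $y=z+k^2/(4z)$. For $|d|\le k/2$, the average of $1/(y+d)$ and $1/(y-d)$ is $1/(y-d^2/y)\le1/z$. So the reciprocals of these $k$ numbers average at most $1/z$. The AM–GM inequality gives
$$(1+Y/z)^{-k}\le\prod_{i=0}^{k-1}\frac{\alpha+i}{\alpha+i+Y}=\mathbf E[(1-\beta)^Y\mid Y],$$
where $\beta\sim\mathrm{Beta}(k,\alpha)$ is independent of $Y$. Averaging over $Y$ yields at most $\mathbf Ee^{-\mu'\beta}$.

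Let $G\sim\mathrm{Gamma}(z_1,1)$ be independent of $\beta$, so that $\beta G\sim\mathrm{Gamma}(k,1)$. By Jensen's inequality,
$$\mathbf Ee^{-\mu'\beta}\le\mathbf Ee^{-\mu'\beta G/z_1}=(1+\mu'/z_1)^{-k}.$$

*Step 3: averaging over $X$.* Tilting the law of $X$ by $e^{-uX}$ gives a binomial law with mean at least $\mu e^{-u}$. Also, $\mathbf Ee^{u(\mu-X)}\le e^{\mu u^2/2}$. Step 1 and Eq. 3 therefore give
$$\mathbf E\Big(\frac D{X+D}\Big)^k\le e^{\mu u^2/2}(1+\mu/z_2)^{-k},\qquad z_2=e^uz_1.$$
Since $z_1\le T-6\eta k\le2z$ and $e^u\le1+2u$, Eq. 2 implies $z_2\le T-2\eta k$. Hence
$$k\log\frac{1+\mu/z_2}{1+\mu/T}=k\int_{z_2}^T\frac{\mu\,dy}{y(y+\mu)}\ge\frac{2\eta k^2\mu}{4z(z+\mu)}\ge\frac{\mu u^2}2.\qquad∎$$

**Lemma B.2.** *Suppose that $\zeta_i\le1$. Let $U'=\min(X/D,2)$ if $X\ge1$, where $X/0=\infty$, and let $U'=0$ if $X=0$. If $\theta>0$ and $0<T\le\nu-6+(1-p)\theta/2$, then*
$$\mathbf Ee^{-\theta U'}\ge e^{-\theta\mu/T}.$$

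*Proof.* Put $u=\theta/(\nu-6)_+$. We first show that $\mathbf Ee^{-\theta U'}\ge\mathbf Ee^{-uX}$. If $\nu\le6$, then $u=\infty$, the right side is read as $\mathbf P(X=0)$, and the claim is immediate.

Otherwise, let $Q$ be the law tilted by $e^{-uX}$. Under $Q$ the trials remain i.i.d., and $D'=\sum_{i\ge2}\zeta_i$ has mean $\nu'\ge\nu-1$. For $y\in(0,1]$, we have $\mathbf E_Qy^{D'}\le e^{-\nu'(1-y)}$. Integrating against $dy$ and $(1-y)\,dy$ gives
$$\mathbf E_Q\frac1{D'+1}\le\frac1{\nu'},\qquad\mathbf E_Q\frac1{(D'+1)(D'+2)}\le\frac1{\nu'^2}.$$
Now $U'\le X/\max(D,1/2)$, and for $d\ge0$,
$$\frac1{\max(d,1/2)}\le\frac1{d+1}+\frac5{(d+1)(d+2)}.$$
Since $\xi_1=1$ forces $D=D'$, symmetry among the trials yields
$$\mathbf E_QU'\le\mathbf E_QX\cdot\Big(\frac1{\nu'}+\frac5{\nu'^2}\Big)\le\frac{\mathbf E_QX}{\nu-6}.$$
By Jensen's inequality, $\mathbf Ee^{-\theta U'}=\mathbf Ee^{-uX}\cdot\mathbf E_Qe^{uX-\theta U'}\ge\mathbf Ee^{-uX}$.

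Finally, using $(1-p)e^y+p\ge e^{(1-p)y}$ and $1-e^{-y}\le y/(1+y/2)$,
$$-\log\mathbf Ee^{-uX}=\mu\int_0^u\frac{dy}{(1-p)e^y+p}\le\frac\mu{1/u+(1-p)/2}\le\frac{\theta\mu}T.\qquad∎$$

We now apply these inequalities to the loop. For $q>q_{C-j}$, define
$$\delta_j(q)=q-q_{C-j},\qquad H_j(q)=\sum_{v\le C-j}\frac1{q-q_v}.$$
In the next two proofs, $x$ is the current value of $\widehat e$, $g$ is the leaders' total share in $x$, and sums run over rivals. All stopping times are almost surely finite. Indeed, there are finitely many states, and whenever $g>0$, all $n$ trials link to leaders with positive probability.

**Lemma B.3.** *Evaluate $\delta_j$ and $H_j$ at $q=q_{C-j+1}$. For $0<\eta\le1/20$, put*
$$\Lambda=\frac9{\eta\delta_j},\qquad\ell=\frac{j\,(2(1-17\eta)n-2\Lambda)}{H_j+8C/q+j\Lambda},\qquad\varepsilon=2e^{-\eta^3n\delta_j/32}.$$
*Then $\mathbf P(\mathcal L_j)\ge(1-e^{-\ell})_+(1-\varepsilon)_+$.*

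*Proof.* We may assume that $\ell>0$ and $\varepsilon<1$. We first bound the probability that the leaders exceed share $\eta$, and then the probability that they lock in from there.

*Stage 1.* Set $m=n/\Lambda$ and
$$k=\Big\lfloor\frac{2m(1-\eta)-1}{1+16\eta}\Big\rfloor,\qquad w_v=\frac1{q-q_v}+\frac8q,\qquad W=\sum_vx_vw_v.$$
Then $k\Lambda\ge2(1-17\eta)n-2\Lambda>0$, so $1\le k\le2m$. Also, $9/q\le w_v\le\eta\Lambda$.

Consider $\varphi(x)=(W/(W+\Lambda g))^k$. Stop when $g>\eta$ or when the leaders receive no link, and set $\varphi=1$ in the latter case. The next value of $\varphi$ is $(D/(X+D))^k$, where $D=\sum_vn_vw_v/\Lambda$.

We check the hypotheses of Lemma B.1 for $g\le\eta$ and $T=mqW$. We have $p\le g$ and $T\ge9m(1-g)\ge4k$. Moreover,
$$T-\nu=m(1-g)+\frac{8m}q\sum_vx_v(q-q_v).$$
The first term is at least $(k+1)/2+8\eta k$ by the choice of $k$. By Cauchy–Schwarz, $W\sum_vx_v(q-q_v)\ge(1-g)^2\ge1/4$. So the second term is at least $2m^2/T\ge k^2/(2T)$.

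Since $\mu\ge nqg$, we have $\mu/T\ge\Lambda g/W$. Thus the stopped process $\varphi$ is a supermartingale. The probability of stopping because the leaders receive no link is at most
$$\varphi(\widehat e^{(0)})=\Big(1-\frac{j\Lambda}{\sum_vw_v+j\Lambda}\Big)^k\le e^{-\ell}.$$

*Stage 2.* Start from $g>\eta$. If $g=1$, lock-in has already occurred. Otherwise, put $N=nq$, $a=q/\delta_j\ge1$ and $\theta=\eta^2N/(16a)$. Then $\varepsilon=2e^{-\theta\eta/2}$, and $\varepsilon<1$ implies $\theta\ge3$.

Consider any state with $\eta/2\le g<1$, and let $g'$ be the next share. Given $S=s\ge1$, the number of rival links is $\mathrm{Binomial}(s,u)$, where
$$u\le\frac{(1-g)(1-1/a)}{1-(1-g)/a}\le(1-g)\Big(1-\frac\eta{2a}\Big).$$
If $s\ge N\eta/4$, then $\theta/s\le\eta/(4a)$, so
$$\mathbf E[e^{\theta(1-g')}\mid S=s]\le e^{u\theta(1+\eta/(4a))}.$$
For smaller $s\ge1$, convexity bounds this expectation by $1+u\theta e^\theta$.

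Since $\mathbf ES\ge N\eta/2$, the Chernoff bound gives $\mathbf P(S<N\eta/4)\le e^{-N\eta/16}$. Using $e^{-y}\le1/(ey)$,
$$e^{\theta-N\eta/16}\le e^{-N\eta/32}\le\frac{2\eta}{ea\theta}\le\frac\eta{4a}.$$
Consequently,
$$\mathbf E[e^{\theta(1-g')};\,S\ge1]\le e^{u\theta(1+\eta/(4a))}+\frac{u\theta\eta}{4a}\le e^{u\theta(1+\eta/(2a))}\le e^{\theta(1-g)}.$$

Stop when $g<\eta/2$ or when a round has no rival link. The last display shows that $e^{-\theta g}$, set to zero after an empty round, is a supermartingale until then. So the first alternative has probability at most $e^{-\theta\eta/2}$. Given that a round starting from $g\ge\eta/2$ has no rival link, it is empty with probability at most $(1-p)^n\le e^{-N\eta/2}\le e^{-\theta\eta/2}$. Outside these two failures, lock-in occurs. The strong Markov property combines the two stages. ∎

**Lemma B.4.** *Evaluate $\delta_j$ and $H_j$ at $q=q_C$. Put $\theta=2n\delta_j+36$ and $U_0=j/(\delta_jH_j)$. If $U_0\le1$, then*
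$$-\log(1-\mathbf P(\mathcal L_j))\le\theta U_0+\frac{\theta U_0}{e^\theta-1}.$$

*Proof.* Let $w_v=\delta_j/(q_C-q_v)\le1$, $W=\sum_vx_vw_v$ and $U=\min(g/W,2)$. Set $U=0$ if the leaders receive no link, and stop when $U\in\{0,2\}$. The initial value is $U_0$, and $\mathcal L_j$ implies stopping at $2$.

Before stopping, $g<2W\le2(1-g)$, so $p\le g<2/3$. Take $D=\sum_vw_vn_v$ and $T=nq_CW$. Then $\mu/T\le U$ and
$$T-\nu=n\delta_j(1-g)\le n\delta_j(1-p)\le(1-p)\theta/2-6.$$
By Lemma B.2, the stopped process $e^{-\theta U}$ is a bounded submartingale. Optional stopping gives
$$1-\mathbf P(\mathcal L_j)\ge\frac{e^{-\theta U_0}-e^{-2\theta}}{1-e^{-2\theta}}.$$
The negative logarithm of the right side equals $\theta U_0+\int_{2\theta-\theta U_0}^{2\theta}\frac{dy}{e^y-1}$, and $y\ge\theta$ on this interval. ∎

**Proof of Theorem 5.1**

Take $j=1$, so that $\delta_j=\delta$ and $H_j=H$ in both lemmas. In Lemma B.4, $U_0\le1$ and $\theta U_0\le2n/H+36$, while the last term is at most one. Hence $1-\mathbf P(\mathcal L_1)\ge e^{-37}e^{-2n/H}$.

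In Lemma B.3, take $\eta=1/20$. Then $\Lambda\le180H$ and $8C/q_C\le16H$, so $\ell\ge0.3n/(197H)-2$. Also, $n\delta\ge n/H$. Thus $1-\mathbf P(\mathcal L_1)\le e^{-\ell}+\varepsilon\le Ke^{-cn/H}$. The claims about $V$ follow from Lemma 3.1. ∎

**Proof of Theorem 5.2**

Since $n\delta\to\infty$, Lemma B.4 gives $-\log(1-\mathbf P(\mathcal L_1))\le(2+o(1))n/H$.

For the reverse inequality, fix $\eta$ in Lemma B.3. The hypotheses give $\Lambda=o(n)$, $\Lambda=o(H)$ and $C/q_C=o(H)$. Hence $\ell\sim2(1-17\eta)n/H$. In particular, $\ell=o(n\delta)$, so $\varepsilon e^\ell\to0$. Therefore
$$1-\mathbf P(\mathcal L_1)\le e^{-\ell}\big(1+\varepsilon(e^\ell-1)\big)\le\exp(-\ell+\varepsilon e^\ell\ell)=e^{-(1-o(1))\ell}.$$
Letting $\eta\to0$ proves the formula. Lemma 3.1 gives the claim about $V$. ∎

**Proof of Corollary 5.1**

Fix $j$. At both $q=q_{C-j+1}$ and $q=q_C$, we have $H_j\sim2C\log C$ and $\delta_j=\Theta(1/C)$. In Lemma B.3, $\ell\to(1-17\eta)j\lambda$ and $\varepsilon\to0$. In Lemma B.4, $U_0\to0$, $\theta\to\infty$ and $\theta U_0\to j\lambda$. Letting $\eta\to0$ and applying Lemma 3.1, we get $\mathbf P(V>C-j)\to1-e^{-j\lambda}$. Taking differences in $j$ completes the proof. ∎

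## C Accuracy of the Infinite-Population Trajectory

**Proof of Theorem 6.1**

As $t\to\infty$, $\kappa_C^{(t)}\to\mathbf 1\{V=C\}$ and $\bar\kappa_C^{(t)}\to1$. This proves the lower bound.

For the upper bound, we may assume that $n\ge4H$. Let $x^{(t)}$ be the version of $\widehat e^{(t)}$ in which empty rounds are redrawn. The two chains can be coupled to agree at all times on $\mathcal L_1$. By Theorem 5.1, the complement has probability at most $K\sqrt{H/n}$. Moreover,
$$\mathbf E|\kappa^{(t)}(B)-\widehat e^{(t)}(B)|\le n^{-1/2}\le\sqrt{H/n}.$$
It therefore suffices to bound the error of $x^{(t)}$.

We use unnormalized weights, a standard device for particle approximations (Del Moral, 2004). Put $r_v=q_v/q_C$, $N=nq_C$ and $Z_t=\sum_vr_v^t$, so that
$$\frac1N\sum_{t\ge0}(Z_t-1)=\frac Hn.\tag{4}$$
Define $\Gamma_0=C$, $\gamma_t(v)=\Gamma_tx_v^{(t)}$ and $\Gamma_{t+1}=\sum_vr_v\gamma_t(v)\le\Gamma_t$. Given the past and the total $S\ge1$, the link counts are multinomial with probabilities $r_v\gamma_t(v)/\Gamma_{t+1}$. By induction and the negative correlation of multinomial counts,
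$$\mathbf E\gamma_t(v)=r_v^t,\qquad\mathbf E[\gamma_t(v)\gamma_t(w)]\le r_v^tr_w^t\quad(v\ne w).\tag{5}$$

Before conditioning on $S\ge1$, the total $S$ is binomial with mean $N\Gamma_{t+1}/\Gamma_t$. Hence
$$\mathbf E[1/S\mid S\ge1]\le2\,\mathbf E\frac1{S+1}\le\frac{2\Gamma_t}{N\Gamma_{t+1}}.$$
It follows that, for any fixed vector $f$,
$$\mathrm{Var}\Big(\sum_vf_v\gamma_{t+1}(v)\,\Big|\,\text{past}\Big)\le\frac2N\Gamma_t\sum_vr_vf_v^2\gamma_t(v).\tag{6}$$

*The top category.* Keeping the factor $1-\gamma_t(C)/\Gamma_{t+1}\le1-\gamma_t(C)/\Gamma_t$ in the binomial variance gives
$$\mathrm{Var}(\gamma_{t+1}(C)\mid\text{past})\le\frac2N\gamma_t(C)(\Gamma_t-\gamma_t(C)).$$
Since $\gamma_t(C)$ is a martingale, Eqs. 4 and 5 imply $\mathrm{Var}\,\gamma_t(C)\le2H/n$.

*The other categories.* For $v<C$, put $y_t=\mathbf E[\gamma_t(v)^2]/r_v^t$. By Eq. 5, $\mathbf E[\Gamma_t\gamma_t(v)]\le r_v^t(y_t+Z_t)$. Since $N(1-r_v)\ge n/H\ge4$, Eq. 6 gives
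$$y_{t+1}\le(r_v+2/N)y_t+2Z_t/N\le(1-2/N)y_t+2Z_t/N.$$
Subtracting one and using $y_0=1$ and Eq. 4, we get $y_t\le1+2H/n\le3/2$. Thus $\mathbf E[\Gamma_t\gamma_t(v)]\le3r_v^tZ_t$.

For $B\subseteq[C-1]$, apply Eq. 6 to the increments of the martingale $s\mapsto\sum_{v\in B}r_v^{t-s}\gamma_s(v)$. This yields
$$\mathrm{Var}\,\gamma_t(B)\le\frac6N\sum_{s<t}Z_s\sum_{v\in B}r_v^{2t-s-1}\le\frac{6Z_t}N\sum_{s<t}Z_sr_{C-1}^{t-s-1}\le\frac{12Z_tH}n.$$
The last step splits $Z_s=(Z_s-1)+1$ and uses Eq. 4 and $1/\delta\le H$.

Combining the two cases, every $B\subseteq[C]$ satisfies $\mathbf E|\gamma_t(B)-\mathbf E\gamma_t(B)|\le5\sqrt{Z_tH/n}$. Finally, $\Gamma_t=\gamma_t([C])$ has mean $Z_t\ge1$, and
$$Z_t\,\big|x^{(t)}(B)-\bar\kappa^{(t)}(B)\big|\le|\Gamma_t-Z_t|+|\gamma_t(B)-\mathbf E\gamma_t(B)|.$$
So the expected error of $x^{(t)}(B)$ is at most $10\sqrt{H/n}$. The equivalence in the theorem follows from the two bounds and Theorem 5.1. ∎
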